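# A Short Privacy Proof for the Simulatable Auditor Protecting Max Values in Statistical Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Thong and Buttyán on protecting the maximum of a database against average queries. The theorem states that their on-line auditor is simulatable and $(\lambda,\delta,\omega,T)$-private, assuming independent records with a common log-concave density on a bounded interval and a subroutine for approximate posterior sampling. We keep their auditor and its constants. The proof rests on one variance estimate and one symmetry argument, and it uses neither Chernoff bounds nor a case analysis. It also shows that privacy does not require the logarithmic factors in the auditor's sample sizes.

**Keywords:** Privacy, query auditing, simulatable auditor, partial disclosure, exchangeability.

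## 1 Introduction

An on-line query auditor decides which queries to a statistical database may be answered. Thong and Buttyán [9] studied the case where the queries are averages and the secret is the largest stored value. Their main result [9, Theorem 1] concerns an auditor that rehearses each query on data sets sampled from the attacker's posterior. It applies a randomized safety test to each rehearsed answer, and denies the query if too many tests fail. The theorem says that an attacker who poses $T$ queries causes a partial disclosure of the maximum with probability at most $\delta$.

The proof outlined in [9] has three stages. A three-case argument reduces safety to finitely many intervals. Chernoff and union bounds then control both kinds of error of the safety test. Further Chernoff and union bounds handle the rehearsals and the rounds.

Our proof avoids showing that the rehearsals estimate anything accurately. Given what the attacker has seen, the real data set is, up to sampling error, just one more rehearsal. If the auditor tolerates $k$ failures among $M$ rehearsals, then by symmetry the probability that it answers while an extra rehearsal fails is at most $(k+1)/(M+1)$. The safety test only has to catch an unsafe answer with probability $9/10$, and a variance estimate on a single interval gives this.

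We first recall the model and discuss earlier work. We then describe the auditor and prove the theorem, without using any lemma of [9].

## 2 Query Auditing Problems

We use the partial disclosure model of [9]. The data set is $X=(x_1,\dots,x_n)$, where the $x_i$ are independent and have a public distribution $\mathcal G$ with a log-concave density on $[\alpha,\beta]$. The protected value is $MAX=\max_i x_i$. A query $q$ specifies a nonempty set $Q\subseteq[n]$, and its answer is $avg_X(Q)=|Q|^{-1}\sum_{i\in Q}x_i$.

The *transcript* $\tau$ is the list of the answered queries together with their answers. The *posterior* $\mathcal G^n_\tau$ is the distribution $\mathcal G^n$ conditioned on the equations recorded in $\tau$. As usual, posteriors are defined up to null sets of answers, which we disregard.

**Definition 1.** *An interval $J\subseteq[\alpha,\beta]$ is $\omega$-significant if $\Pr(MAX\in J)\ge1/\omega$. A transcript $\tau$ is safe if every such interval satisfies*
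$$\frac1{1+\lambda}\le\frac{\Pr(MAX\in J\mid\tau)}{\Pr(MAX\in J)}\le1+\lambda,$$
*and it is unsafe otherwise.*

Thus "safe" means $AllSafe_{\lambda,\omega}=1$ in the notation of [9].

**Definition 2.** *In the privacy game, $X$ is drawn from $\mathcal G^n$, and an adaptive, possibly randomized attacker poses up to $T$ queries. Each is answered exactly or denied. The attacker wins if the transcript ever becomes unsafe. The auditor is $(\lambda,\delta,\omega,T)$-private if every attacker wins with probability at most $\delta$, over the choice of $X$ and all coins.*

**Definition 3.** *An auditor is simulatable if its decision to answer or deny can be reproduced, up to computational indistinguishability, from the public parameters, the queries and the earlier answers.*

## 3 Related Works

Simulatable auditing is due to Kenthapadi, Mishra and Nissim [4], who also introduced the strategy of rehearsing a query on posterior samples (see also [3]). Nabar et al. [6] gave auditors for max and min queries in the partial disclosure model. These works protect individual records. Thong and Buttyán [9] adapted the sum auditor of [3, 4] to protect the maximum. The analyses of these sampling auditors that we know rely on Chernoff bounds. The details of [9] are deferred to a technical report that we have not seen, so our comparison is with the published proof sketches.

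The auditor below is that of [9]. Our Lemma 1 is Lemma 3 of [9], which in turn follows [4]. We keep its idea of comparing $d-1$ intervals with $d+1$ intervals, and choose $d$ so that no cases arise.

The symmetry argument is classical in statistics. It underlies the Monte Carlo tests of Dwass [2] and Barnard [1], as well as conformal prediction [10]. The symmetry between a true parameter and its posterior samples is used to validate Bayesian computations [7, 8]. Our contribution is its application to the privacy of this auditor, where we are not aware of an earlier use.

## 4 Our contributions

Fix $\lambda>0$, $\omega\ge1$, $0<\delta<1$, $0<\eta\le1$, and integers $T\ge1$ and $c>1+2/\lambda$. The remaining parameters are those of [9], with the sample sizes rounded up:
$$\gamma=\lceil c\omega\rceil,\qquad \tilde\lambda=\frac{\lambda(c-1)-2}{c+1},\qquad \lambda'=\frac{\tilde\lambda}3,\qquad M=\left\lceil\frac{80T}{9\delta}\ln\frac T\delta\right\rceil,$$
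$$N=\left\lceil\frac{9\gamma^2\ln(2/\eta)}{\tilde\lambda^2}\,(1+\lambda')^2\max\{(1+\tilde\lambda)^2,(3+\lambda')^2\}\right\rceil .$$
Note that $\gamma\ge c\ge2$, $\tilde\lambda>0$, $M\ge1$, and $(1+\tilde\lambda)\frac{c+1}{c-1}=1+\lambda$.

### 4.1 The auditor in the partial disclosure model

As in [9], the auditor is given a subroutine $Sample(\mathcal G^n_\tau,\epsilon)$. Using fresh coins, it returns a data set $X'$ consistent with $\tau$ such that
$$|\Pr(X'\in B)-\mathcal G^n_\tau(B)|\le\epsilon\quad\text{for every measurable }B. \tag{1}$$
The density of $\mathcal G^n_\tau$ is proportional to a product of log-concave functions restricted to an affine subspace. It is therefore log-concave, which is why [9] can use the sampler of Lovász and Vempala [5]. We use only property (1). Let $T_{samp}$ bound the cost of one call made by the auditor, including the processing of its output.

Let $F$ be the prior distribution function of $MAX$. It is continuous, so each of the quantile intervals
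$$I_i=\{z\in[\alpha,\beta]: i-1<\gamma F(z)\le i\},\qquad i=1,\dots,\gamma,$$
has prior probability $1/\gamma$. We call them *cells*. We discard the null set of data sets with $F(MAX)=0$, so that $MAX$ always lies in a cell. The convention at the cell endpoints is immaterial, since a set of prior probability zero almost surely has posterior probability zero. For a transcript $\tau$, put $r_i=\gamma\Pr(MAX\in I_i\mid\tau)$.

**Lemma 1.** *If $\frac1{1+\tilde\lambda}\le r_i\le1+\tilde\lambda$ for every $i$, then $\tau$ is safe.*

*Proof.* Let $J$ be $\omega$-significant, and let $u\le v$ be the values of $\gamma F$ at its endpoints. Then $v-u\ge\gamma/\omega\ge c$, so $d=\lceil v\rceil-\lceil u\rceil\ge c$. The interval $J$ contains the $d-1$ cells with $\lceil u\rceil<i<\lceil v\rceil$, and it is covered by the at most $d+1$ cells with $\lceil u\rceil\le i\le\lceil v\rceil$. Hence
$$d-1\le\gamma\Pr(MAX\in J)\le d+1,$$
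$$\frac{d-1}{1+\tilde\lambda}\le\gamma\Pr(MAX\in J\mid\tau)\le(1+\tilde\lambda)(d+1).$$
The two probabilities therefore differ by a factor of at most $(1+\tilde\lambda)\frac{d+1}{d-1}\le(1+\tilde\lambda)\frac{c+1}{c-1}=1+\lambda$. □

The following procedures are Algorithms 3 and 4 of [9].

> **Algorithm 1:** Safety test $\overline{\text{AllSafe}}(\tau)$
>
> 1. For each cell $I_i$, draw $N$ data sets with $Sample(\mathcal G^n_\tau,\eta/(2N))$. Let $\hat r_i$ be $\gamma$ times the fraction of them whose maximum lies in $I_i$.
> 2. Return TRUE if every $\hat r_i$ lies in $\left[\frac1{1+\lambda'},1+\lambda'\right]$, and FALSE otherwise.

> **Algorithm 2:** Auditor, on transcript $\tau$ and new query $q_t$ with query set $Q_t$
>
> 1. Perform $M$ independent *rehearsals*. In each, draw $X'$ with $Sample(\mathcal G^n_\tau,\delta/(10T))$ and run Algorithm 1 on $\tau$ extended by $(q_t,avg_{X'}(Q_t))$.
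> 2. Deny if more than $k=\frac{9\delta}{20T}M$ rehearsals return FALSE. Otherwise return $avg_X(Q_t)$.

### 4.2 Privacy of the auditor

We need one fact about the safety test.

**Lemma 2.** *On an unsafe transcript, Algorithm 1 returns FALSE with probability at least $9/10$.*

*Proof.* By Lemma 1, some $r_i$ lies outside $\left[\frac1{1+\tilde\lambda},1+\tilde\lambda\right]$. The output TRUE then requires
$$|\hat r_i-r_i|\ge g:=\frac1{1+\lambda'}-\frac1{1+\tilde\lambda}=\frac{2\tilde\lambda}{3(1+\lambda')(1+\tilde\lambda)},$$
because the gap $2\tilde\lambda/3$ between the upper endpoints is larger than $g$. The definition of $N$ gives $4Ng^2/\gamma^2\ge16\ln2>11$. In particular $N>11$, since $g<1$ and $\gamma\ge2$.

The estimate $\hat r_i$ has variance at most $\gamma^2/(4N)$, and by (1) its bias is at most $\gamma/(2N)$ in absolute value. Markov's inequality yields
$$\Pr(\text{TRUE})\le\frac{E(\hat r_i-r_i)^2}{g^2}\le\frac{\gamma^2}{4Ng^2}\left(1+\frac1N\right)<\frac1{11}\cdot\frac{11}{10}=\frac1{10}.\qquad\square$$

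We now prove the theorem of Thong and Buttyán.

**Theorem 1.** *In the model of Section 2, with the parameters above and a sampler satisfying (1), Algorithm 2 is a simulatable $(\lambda,\delta,\omega,T)$-private auditor. Its running time is at most $M(\gamma N+1)T_{samp}$ per query, and $t$ times this for $t$ queries.*

The expression $N\gamma\frac{80T}{9\delta}\ln\frac T\delta\,T_{samp}$ in [9] is the same count without the rounding and without the one call that starts each rehearsal.

*Proof.* Each of the $M$ rehearsals calls the sampler $1+\gamma N$ times, which gives the running time. The decision depends only on $\tau$, $q_t$, the public parameters and fresh coins. A simulator that runs the same code thus reproduces its distribution exactly.

For privacy, put $\rho=\delta/T$. Say that a *breach* occurs in a round if the auditor answers and the resulting transcript is unsafe. The empty transcript is safe and denials do not change the transcript, so the attacker can win only through a breach. It suffices to show that a breach in a fixed round $t$ has probability at most $\rho$.

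*Conditioning on the past.* Condition on the attacker's coins, the auditor's earlier coins and the earlier replies. This fixes $\tau$ and $q_t$. With these coins fixed, every query and every decision is chosen from a finite set as a function of the preceding answers. By induction on the rounds, the data sets that produce this history are exactly those satisfying the equations in $\tau$. So $X$ has conditional distribution $\mathcal G^n_\tau$, and it is independent of the auditor's coins in round $t$.

Let $p$ be the probability that the true answer to $q_t$ would make the transcript unsafe. Let $Z_j$ be $1$ if rehearsal $j$ returns FALSE and $0$ otherwise. The auditor answers on the event $A=\{Z_1+\dots+Z_M\le k\}$, which is independent of $X$. Hence $\Pr(\text{breach})=p\Pr(A)$.

*One more rehearsal.* Let $Z_0$ be the outcome of an additional independent rehearsal. By (1), its extended transcript is unsafe with probability at least $p-\rho/10$. Lemma 2 then gives $\Pr(Z_0=1)\ge\frac9{10}(p-\rho/10)$. Solving for $p$ and multiplying by $\Pr(A)$, we get
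$$\Pr(\text{breach})\le\frac\rho{10}+\frac{10}9\Pr(Z_0=1\text{ and }A). \tag{2}$$

Call an index $j\in\{0,\dots,M\}$ *missed* if $Z_j=1$ and the other $M$ variables sum to at most $k$. If any index is missed, then at most $k+1$ of the variables equal $1$. So there are never more than $k+1$ missed indices. The $Z_j$ are independent and identically distributed, so all $M+1$ indices are equally likely to be missed. Therefore
$$\Pr(Z_0=1\text{ and }A)=\Pr(0\text{ is missed})\le\frac{k+1}{M+1}. \tag{3}$$

*The constants.* We have $k=\frac9{20}\rho M$ and $\frac9{80}\rho M\ge\ln(1/\rho)\ge1-\rho$. Using also $M\ge1$,
$$k+1\le\frac9{20}\rho M+\frac9{80}\rho M+\rho=\rho\left(\frac{9M}{16}+1\right)\le\frac45\rho\,(M+1). \tag{4}$$
Together, (2)–(4) give $\Pr(\text{breach})\le\frac1{10}\rho+\frac89\rho<\rho$. Averaging over the past and summing over the $T$ rounds completes the proof. □

The value of $M$ entered the privacy proof only through (4). This allows a cheaper choice.

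**Corollary 1.** *Theorem 1 remains true with $M=\lceil3T/\delta\rceil$ and $\eta=1$, the threshold still being $k=\frac{9\delta}{20T}M$.*

*Proof.* The value $\eta=1$ is already allowed. Inequality (4) holds because $\frac{k+1}{M+1}\le\frac9{20}\rho+\frac13\rho<\frac45\rho$. □

Both results concern privacy, simulatability and cost. They make no claim about how often harmless queries are answered. The second part of Lemma 4 in [9], which says that the test usually accepts very safe transcripts, bears on that separate question and is not needed here.

## 5 Conclusion

We proved the main theorem of [9] for the original auditor and its original constants. A variance estimate shows that the safety test usually catches an unsafe answer. Symmetry then bounds the probability that the true answer is unsafe while the rehearsals raise too few alarms. The same proof preserves privacy when the factors $\ln(T/\delta)$ and $\ln(2/\eta)$ in the sample sizes are replaced by constants. Replacing each $x_i$ by $-x_i$ gives the corresponding results for the minimum.
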